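# Convergence of CPT-SPSA: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prashanth, Jie, Fu, Marcus and Szepesvári proposed CPT-SPSA, a projected stochastic gradient algorithm for objectives from cumulative prospect theory (CPT). Their main theorem states that its iterates converge almost surely to the set of stationary points. We give a short proof from a one-step inequality and the convergence of $L^2$-bounded martingales. It uses no differential equation and no second derivative, and it covers every compact convex parameter set. The printed statement needs a correction: we show that it is false, even for bounded returns. The standard condition that the stationary values contain no interval repairs it, and this is weaker than the stability condition on which the original proof relies. We also give short proofs, under weaker assumptions, of the consistency and rate of the CPT-value estimator.

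## 1 Introduction

People treat gains and losses differently, and they give too much weight to rare events. Cumulative prospect theory (Tversky and Kahneman 1992) models both effects, so it is a natural objective for systems whose performance is judged by people. Prashanth et al. (2016), called PJFMS below, brought it to reinforcement learning. They estimate the CPT-value of a policy from order statistics and pass the estimates to the simultaneous perturbation method (SPSA) of Spall (1992). Their Theorem 1 asserts convergence to the stationary set $\mathcal K$ for a continuously differentiable objective $f$. Its proof invokes the theorem of Kushner and Clark (1978) on projected differential equations.

**Our contributions:** We prove convergence directly, in about a page (Appendix B). The idea is to follow the Moreau envelope $V_\lambda$ of $f$ along the iterates. The gap $(V_\lambda-f)/\lambda$ bounds the drift of $V_\lambda$ from below, up to a small error, and it also measures non-stationarity. At every level that the iterates keep revisiting, this gap must be small at some limit point. Letting $\lambda\to0$ finishes the proof.

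The theorem of PJFMS cannot be proved exactly as printed, for two reasons.

- The returns need a tail bound that is uniform in the parameter. PJFMS use one implicitly, because their proof calls on their result for bounded utilities. We assume less than boundedness.
- Even for bounded returns, the iterates can circle forever through non-stationary points. We prove that, almost surely, convergence can fail only if $f(\mathcal K)$ contains an interval.

Section 5 gives a counterexample for each point. We keep the remaining hypotheses and the conclusion of PJFMS.

Existing proofs for a $C^1$ objective and a bias that merely tends to zero mostly use the ODE method (Benaïm 1996; Majewski et al. 2018; Davis et al. 2018; Borowski and Miasojedow 2025). They interpolate the iterates, prove equicontinuity, identify the limit curves as solutions of a differential equation or inclusion, and then run a Lyapunov argument. Projection makes this delicate: Borowski and Miasojedow repair a gap in the textbook equicontinuity step, for boxes. Ermoliev and Norkin (1998) instead estimate progress over blocks of iterations. Our proof needs neither limit curves nor blocks. Its level-crossing step is a scalar form of the classical non-escape argument (Davis et al. 2018, Section 3.3).

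The closest technique is that of Davis and Drusvyatskiy (2018), from whom we take the envelope and its one-step inequality. Li and Milzarek (2022) use it for almost sure convergence, and El Khoury et al. (2026) for biased gradients. The preprint arXiv:2612.30677 compares two envelopes to identify limit points in continuous time. Our argument differs in two respects: *(i)* those works require weak convexity or a Lipschitz gradient, which we avoid by sending $\lambda$ to zero; *(ii)* we never differentiate the envelope, and its maximizer need not be unique.

Sections 2–4 give the definitions and results, Section 5 states the counterexamples, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 CPT-value

Fix utilities $u^\pm:\mathbb R\to\mathbb R_+$ and non-decreasing weights $w^\pm:[0,1]\to[0,1]$ with $w^\pm(0)=0$ and $w^\pm(1)=1$. For a random variable $X$, put $S^\pm(z)=P(u^\pm(X)>z)$. Its CPT-value is
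$$
\mathbb C(X)=\int_0^\infty w^+(S^+(z))\,dz-\int_0^\infty w^-(S^-(z))\,dz .
$$

## 3 CPT-value estimation

Let $X_{[1]}\le\dots\le X_{[m]}$ be the order statistics of $m$ independent copies of $X$. The estimator of PJFMS is
$$
\overline{\mathbb C}_m=\sum_{i=1}^{m-1}u^+(X_{[i]})\Big(w^+\big(\tfrac{m-i}{m}\big)-w^+\big(\tfrac{m-i-1}{m}\big)\Big)-\sum_{i=1}^{m-1}u^-(X_{[i]})\Big(w^-\big(\tfrac{i}{m}\big)-w^-\big(\tfrac{i-1}{m}\big)\Big).
$$

**Assumption (A1).** For some $\alpha\in(0,1]$ and $H<\infty$, we have $|w^\pm(p)-w^\pm(q)|\le H|p-q|^\alpha$ and $\int_0^\infty S^\pm(z)^\alpha dz<\infty$.

**Assumption (A2).** The utilities are continuous, $u^+$ is non-decreasing and $u^-$ is non-increasing.

**Assumption (U).** $\int_0^\infty S^\pm(z)^{\alpha/2}dz\le M<\infty$.

Assumption (U) holds when $u^\pm(X)\le M$, which is assumption (A2′) of PJFMS.

### Main results

**Proposition 1 (Asymptotic convergence).** Under (A1) and (A2), $\overline{\mathbb C}_m\to\mathbb C(X)$ almost surely.

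**Proposition 2 (Mean-square error).** Under (A1), (A2) and (U),
$$
\|\overline{\mathbb C}_m-\mathbb C(X)\|_{L^2}\le 4HM\,m^{-\alpha/2}.
$$

*Proofs.* See Appendix A.

Proposition 1 drops the assumption of PJFMS that the distribution functions are Lipschitz. Only Proposition 2 is needed below.

## 4 Gradient-based algorithm for CPT optimization (CPT-SPSA)

**Optimization objective:** The return $X^\theta$ has a law depending measurably on $\theta\in\mathbb R^d$. We maximize $f(\theta)=\mathbb C(X^\theta)$ over a compact convex set $\Theta$.

### 4.1 Gradient estimation

At iteration $n$, draw $\Delta_n$ uniformly from $\{\pm1\}^d$, independently of the past. Estimate the CPT-value at $\theta_n\pm\delta_n\Delta_n$ from $m_n$ fresh samples each, and set
$$
G_n=\frac{\overline{\mathbb C}_{m_n}^{\,\theta_n+\delta_n\Delta_n}-\overline{\mathbb C}_{m_n}^{\,\theta_n-\delta_n\Delta_n}}{2\delta_n}\,\Delta_n .
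$$
This is the SPSA estimate, since $1/\Delta_n^i=\Delta_n^i$. The queried points can lie just outside $\Theta$, so the hypotheses are imposed on a neighborhood of $\Theta$.

### 4.2 Update rule

With $\Gamma$ the Euclidean projection onto $\Theta$, the update is
$$
\theta_{n+1}=\Gamma(\theta_n+\gamma_nG_n).
$$

**Assumption (A3).** The numbers $\gamma_n,\delta_n$ are positive, and
$$
\gamma_n,\delta_n\to0,\qquad \frac1{m_n^{\alpha/2}\delta_n}\to0,\qquad \sum_n\gamma_n=\infty,\qquad\sum_n\frac{\gamma_n^2}{\delta_n^2}<\infty .
$$

### 4.3 Convergence result

The stationary set is the compact set
$$
\mathcal K=\{x\in\Theta:\ \langle\nabla f(x),z-x\rangle\le0\ \text{ for all }z\in\Theta\}.
$$
PJFMS define it by the condition $(y_a-x)/a\to0$ as $a\downarrow0$, where $y_a=\Gamma(x+a\nabla f(x))$. The definitions agree. If $x\in\mathcal K$, then $y_a=x$. For the converse, let $a\downarrow0$ in the projection inequality $\langle\nabla f(x)-(y_a-x)/a,\ z-y_a\rangle\le0$.

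**Theorem 1.** Assume (A3). Suppose that, on a neighborhood of $\Theta$, $f$ is continuously differentiable and $X^\theta$ satisfies (A1), (A2) and (U) with a common $M$. Let $L$ be the set of limit points of $(\theta_n)$. Then, almost surely:

**(a)** $f(L)$ is a point or an interval, and $f(L)=f(L\cap\mathcal K)$;

**(b)** if $f(\theta_n)$ converges, then $L\subset\mathcal K$.

Moreover,
$$
\operatorname{dist}(\theta_n,\mathcal K)\to0\quad\text{almost surely}
$$
under either of the following conditions:

**(S1)** $f(\mathcal K)$ has empty interior;

**(S2)** $\nabla f$ is Lipschitz near $\Theta$, and $\sum_n\gamma_n\big(\delta_n+m_n^{-\alpha/2}\delta_n^{-1}\big)<\infty$.

*Proof.* See Appendix B.

**Remark 1** *(Relation to the original proof).* To apply the Kushner–Clark theorem, PJFMS need their condition (B5), that $\mathcal K$ is a compact set of asymptotically stable equilibrium points. This does not follow from their hypotheses, since $\mathcal K$ can contain saddles. An asymptotically stable equilibrium is isolated, so such a set is finite and satisfies (S1).

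**Remark 2** *(Scope).* Condition (S1) is the weak Sard condition, also assumed by Davis et al. (2018) and by Borowski and Miasojedow (2025, Theorem 4.2). Condition (S2) asks nothing of $\mathcal K$. It holds for every $C^2$ objective when $\gamma_n=a_0/n$ and $\delta_n,m_n$ are power laws satisfying (A3). PJFMS suggest schedules of this form, and the Taylor expansions in their proof already use this much smoothness.

## 5 Counterexamples

Both examples satisfy the printed assumptions (A1), (A2) and (A3) of PJFMS, with a continuously differentiable objective. The second also has uniformly bounded utilities.

**Proposition 3 (The tail bound cannot be dropped).** There is an instance with $d=1$ that satisfies every hypothesis of Theorem 1, including (S1) and (S2), except that $M$ depends on $\theta$. With probability at least $1/2$, its iterates stay at a point outside $\mathcal K$.

**Proposition 4 (Continuous differentiability is not enough).** There is an instance with $\Theta=[-2,2]^2$, $f\in C^1(\mathbb R^2)$, Lipschitz weights and uniformly bounded returns that satisfies (A1)–(A3). With probability at least $1/2$, its iterates have a limit point outside $\mathcal K$.

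*Proofs.* See Appendix C.

Proposition 4 rests on the discovery of Whitney (1935) that a function can vary along an arc of critical points; see also Norton (1989), and Hurley (1995) for gradient flows. Ríos-Zertuche (2020) closed such an arc into a loop to make the subgradient method cycle on a Lipschitz function. We use the same geometry and show that the bias of the CPT estimator can drive the iterates around the loop.

## 6 Conclusions and Future Work

The convergence of CPT-SPSA follows from a variance bound, a one-step inequality and a level-crossing argument. Some hypothesis beyond continuous differentiability is necessary, and either (S1) or (S2) suffices. In Proposition 4 the CPT-value is $C^1$, but the law of the return is discontinuous in $\theta$. We do not know whether the same failure can occur for a continuously differentiable policy in a finite MDP.

# Appendix

## A Proofs for CPT-value estimator

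Let $\hat S_m^\pm(z)$ be the fraction of samples with $u^\pm(X_i)>z$. Substitute $u=\int_0^\infty\mathbf 1\{u>z\}\,dz$ in the estimator. By (A2) the sums telescope, giving
$$
\overline{\mathbb C}_m=\int_0^\infty w^+(T_m^+)\,dz-\int_0^\infty w^-(T_m^-)\,dz,\tag{1}
$$
where $T_m^+=(\hat S^+_m-\frac1m)_+$ and $T_m^-=\min(\hat S_m^-,1-\frac1m)$. We treat the two integrals alike and drop the signs. In both cases,
$$
0\le \hat S_m-T_m\le\min(\hat S_m,1/m).\tag{2}
$$

### Proof of Proposition 1

Almost surely every $\hat S_m$ vanishes on $\{S=0\}$, so we integrate over $\{S>0\}$ only. Considering the cases $\hat S_m\le S$ and $\hat S_m>S$ gives
$$
0\le w(T_m)\le H\hat S_m^\alpha\le g_m:=H\big(S^\alpha+S^{\alpha-1}\hat S_m\big).
$$
By the Glivenko–Cantelli theorem and (2), almost surely $w(T_m)\to w(S)$ and $g_m\to2HS^\alpha$ pointwise.

The integral $\int S^{\alpha-1}\hat S_m$ is the average of the i.i.d. variables $\int_0^{u(X_i)}S^{\alpha-1}$, whose mean is $\int S^\alpha<\infty$. The strong law therefore gives $\int g_m\to\int2HS^\alpha$. Fatou's lemma, applied to $w(T_m)$ and to $g_m-w(T_m)$, yields $\int w(T_m)\to\int w(S)$. ∎

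### Proof of Proposition 2

For each $z$ we have $E(\hat S_m-S)^2\le S/m$. By (2), also $E(\hat S_m-T_m)^2\le E\hat S_m/m=S/m$. Jensen's inequality gives
$$
\|w(T_m)-w(S)\|_{L^2}\le H\|T_m-S\|_{L^2}^\alpha\le2H(S/m)^{\alpha/2}.
$$
Integrate over $z$ using Minkowski's inequality and (U), and add the bounds for the two signs. ∎

## B Proof of Theorem 1

Choose a compact convex neighborhood of $\Theta$ on which the hypotheses hold. On it, let $B$ bound $|\nabla f|$ and let $\omega$ be the modulus of continuity of $\nabla f$. Discard finitely many iterations, so that all queries lie in this neighborhood. Write $E_n$ for expectation given the history before iteration $n$.

**Step 1: the gradient estimate.** By the mean value theorem and Proposition 2, the conditional $L^2$ distance between $G_n$ and $\Delta_n\Delta_n^{\top}\nabla f(\theta_n)$ is at most
$$
b_n:=d\,\omega(\sqrt d\,\delta_n)+\frac{4\sqrt d\,HM}{m_n^{\alpha/2}\delta_n},
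$$
which tends to zero. Since $E\Delta_n\Delta_n^\top=I$, there is a constant $C$ with
$$
|E_nG_n-\nabla f(\theta_n)|\le b_n,\qquad E_n|G_n|^2\le C.\tag{3}
$$
As $\Gamma$ is non-expansive, (A3) gives
$$
\sum_nE|\theta_{n+1}-\theta_n|^2\le C\sum_n\gamma_n^2<\infty.\tag{4}
$$
In particular, $\theta_{n+1}-\theta_n\to0$ almost surely.

**Step 2: the one-step inequality.** For $\lambda\in\{1,\frac12,\frac13,\dots\}$ and $x\in\Theta$, define
$$
V_\lambda(x)=\max_{y\in\Theta}\Big(f(y)-\frac{|y-x|^2}{2\lambda}\Big),\qquad h_\lambda(x)=\frac{V_\lambda(x)-f(x)}{\lambda}\ \ge0 .
$$
The function $V_\lambda$ is Lipschitz, being a maximum of uniformly Lipschitz functions. Let $y=x+\lambda p$ be any maximizer. Then $0\le h_\lambda(x)\le B|p|-|p|^2/2$, so $|p|\le2B$ and $h_\lambda\le B^2/2$. The mean value theorem gives
$$
h_\lambda(x)\le\langle\nabla f(x),p\rangle+\varepsilon_\lambda,\qquad \varepsilon_\lambda:=\sup_{0\le t\le2B}\big(t\,\omega(\lambda t)-t^2/2\big),\tag{5}
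$$
and $\varepsilon_\lambda\to0$ as $\lambda\to0$.

Take $x=\theta_n$. Projection does not increase the distance to $y$, so
$$
V_\lambda(\theta_{n+1})\ge f(y)-\frac{|\lambda p-\gamma_nG_n|^2}{2\lambda}=V_\lambda(\theta_n)+\gamma_n\langle G_n,p\rangle-\frac{\gamma_n^2|G_n|^2}{2\lambda}.
$$
By (3) and (5),
$$
E_nV_\lambda(\theta_{n+1})-V_\lambda(\theta_n)\ge\gamma_n\Big(h_\lambda(\theta_n)-\varepsilon_\lambda-2Bb_n-\frac{C\gamma_n}{2\lambda}\Big).\tag{6}
$$

By (4) and the Lipschitz property, the martingale differences $D_n=V_\lambda(\theta_{n+1})-E_nV_\lambda(\theta_{n+1})$ have summable variances. Hence $\sum D_n$ converges almost surely. Fix an outcome for which this and (6) hold for every $\lambda$, and for which $\theta_{n+1}-\theta_n\to0$. Set
$$
v_n=V_\lambda(\theta_n)+\sum_{k\ge n}D_k .
$$
Then $v_n-V_\lambda(\theta_n)\to0$. The increment $v_{n+1}-v_n$ tends to zero and equals the left side of (6).

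**Step 3: level crossing.** We claim that for each $x\in L$ and each $\lambda$, there is $x_\lambda\in L$ with
$$
V_\lambda(x_\lambda)=V_\lambda(x)\qquad\text{and}\qquad h_\lambda(x_\lambda)\le\varepsilon_\lambda.\tag{7}
$$
Let $c=V_\lambda(x)$, which is a limit point of $(v_n)$. If the claim fails, then $h_\lambda>\varepsilon_\lambda$ on $L\cap\{V_\lambda=c\}$. By compactness and (6), there is then $\eta>0$ such that, for all large $n$,
$$
|v_n-c|\le\eta\quad\Longrightarrow\quad v_{n+1}\ge v_n+\eta\gamma_n .
$$
The sequence visits the band $[c-\eta,c+\eta]$ at a time after which this implication holds and all steps are shorter than $\eta/2$. Since $\sum\gamma_n=\infty$, it leaves through the top. From then on it can step down only from above $c+\eta$, so it stays above $c+\eta/2$. This contradicts the fact that $c$ is a limit point.

**Step 4: letting $\lambda\to0$.** Along any sequence $\lambda\to0$, for points $z_\lambda\in\Theta$,
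$$
z_\lambda\to\bar z\ \text{ and }\ h_\lambda(z_\lambda)\to0\quad\Longrightarrow\quad\bar z\in\mathcal K.\tag{8}
$$
To see this, fix $z\in\Theta$ and $t>0$, and use $y=z_\lambda+\lambda t(z-z_\lambda)$ in the definition of $V_\lambda(z_\lambda)$. In the limit,
$$
0\ge t\langle\nabla f(\bar z),z-\bar z\rangle-t^2|z-\bar z|^2/2 .
$$
Divide by $t$ and let $t\downarrow0$.

*Proof of (a).* The set $f(L)$ is the limit set of the bounded sequence $f(\theta_n)$, whose steps tend to zero. It is therefore a point or an interval. For $x\in L$, (7) gives $|f(x_\lambda)-f(x)|\le\lambda B^2/2$. Any cluster point $\bar x$ of $(x_\lambda)$ thus satisfies $f(\bar x)=f(x)$, and $\bar x\in L\cap\mathcal K$ by (8).

*Proof of (b).* If $f$ is constant on $L$, then (7) gives $h_\lambda(x)=h_\lambda(x_\lambda)\le\varepsilon_\lambda$ for every $x\in L$. So $x\in\mathcal K$ by (8).

It remains to show that $f(\theta_n)$ converges under either condition. Under (S1), part (a) forces $f(L)$ to be a point. Under (S2), we have $\sum\gamma_nb_n<\infty$, and $\varepsilon_\lambda=0$ for small $\lambda$. By (6), the bounded sequence $v_n$ then has summable decreases, so $V_\lambda(\theta_n)$ converges. Since $V_\lambda\to f$ uniformly, $f(\theta_n)$ converges too. ∎

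## C Proofs for the counterexamples

Throughout, $u^+(x)=x_+$, $u^-(x)=(-x)_+$ and $\alpha=1$.

### Proof of Proposition 3

Take identity weights, $\Theta=[1,2]$, $\theta_0=3/2$, and
$$
\gamma_n=\frac1{n+1},\qquad\delta_n=\frac1{4(n+1)^{1/4}},\qquad m_n=n+2,\qquad p_n=\frac{2^{-n-3}}{m_n}.
$$
At $y=3/2\pm\delta_n$, let $X^y$ equal $y/p_n$ with probability $p_n$ and $0$ otherwise. Elsewhere let $X^y=y$. Then $f(y)=y$ and $\mathcal K=\{2\}$. With probability at least $1-\sum_n2m_np_n=1/2$, every sample is zero and the iterates never move. ∎

### Proof of Proposition 4

We use the $C^1$ case of the extension theorem of Whitney (1934). Let $A\subset\mathbb R^2$ be compact, and let $f:A\to\mathbb R$ and $g:A\to\mathbb R^2$ be continuous. Suppose that
$$
f(y)-f(x)-\langle g(x),y-x\rangle=o(|y-x|)\tag{9}
$$
uniformly for $x,y\in A$ as $|y-x|\to0$. Then $f$ has a $C^1$ extension to $\mathbb R^2$ whose gradient on $A$ is $g$.

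**The objective.** Let $\kappa:[-1,1]\to\mathbb R^2$ be the von Koch arc from $(-1,0)$ to $(1,0)$, with its standard parametrization. It lies in the triangle with vertices $(\pm1,0)$ and $(0,1/\sqrt3)$, and satisfies
$$
|\kappa(s)-\kappa(t)|\ge c_0|s-t|^{\log3/\log4}\tag{10}
$$
for some $c_0>0$. This classical bound holds because the $4^k$ pieces of generation $k$ are congruent copies placed on edges of a triangular lattice of mesh $2\cdot3^{-k}$. Non-consecutive pieces are disjoint, and hence at least a fixed multiple of $3^{-k}$ apart.

Let $A$ be the union of this arc and the lower unit semicircle. On the arc, set $f(\kappa(s))=s$ and $g=0$. On the semicircle, set $f=\varphi$ and $g=\nabla\varphi$, where $\varphi(a,b)=a/\sqrt{a^2+b^2}$. There $g=(b^2,-ab)$ is tangent to the semicircle, points along it towards $(1,0)$, and vanishes only at the endpoints. The two definitions agree at the endpoints.

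Condition (9) holds on the arc by (10), and on the semicircle by smoothness. If $x$ and $y$ are close and lie on different pieces, both are near a common endpoint $P$, at which they subtend an angle of at least $60^\circ$. Hence $|x-P|+|y-P|\le2|x-y|$. Now (9) follows because $g(x)\to0$ and $f(z)-f(P)=o(|z-P|)$ on both pieces.

Extend $f$, multiply it by a smooth cutoff equal to $1$ near $\Theta$, and add a constant. We may then assume that $f\ge1$, that $f$ is bounded, and that $\nabla f$ is uniformly continuous. The point $(0,-1)$ is interior to $\Theta$ and has nonzero gradient, so it is not in $\mathcal K$.

**A path to follow.** Let $x(t)$, $t\ge0$, make successive laps in the closed unit disc. On lap $j$, it follows the semicircle from $(-1,0)$ to $(1,0)$ at speed $|\nabla f|+1/j$. It then returns at speed $1/j$ along the $j$th polygonal approximation of $\kappa$. This path is Lipschitz, and $\dot x(t)-\nabla f(x(t))\to0$ as $t\to\infty$, corners excepted. Put
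$$
\gamma_n=\frac1{n+1},\qquad x_n=x\Big(\sum_{k<n}\gamma_k\Big),\qquad a_n=\frac{x_{n+1}-x_n}{\gamma_n},\qquad\eta_n=n^{-1/5}.
$$
Then $a_n-\nabla f(x_n)\to0$, and $(0,-1)$ is a limit point of $(x_n)$. Consequently, the quadratics
$$
Q_n(y)=f(x_n)+\langle a_n,y-x_n\rangle-\tfrac12|y-x_n|^2
$$
satisfy
$$
r_n:=\eta_n^2+\max_{|y-x_n|\le4\eta_n}|f(y)-Q_n(y)|=o(\eta_n).
$$
Take $m_n=\lfloor(8r_n)^{-2}\rfloor$. Every choice of $\delta_n\in[\eta_n,2\eta_n]$ then satisfies (A3). We number the iterations from a large $N$, so that $m_n\ge2$, and start at $\theta_N=x_N$.

**The returns.** Let $w^\pm(p)=w(p)=\min(2p,1)$, and let $Z$ be uniform on $\{0,1\}$. For every $s\in[0,1]$, the return $f(y)-sZ$ has CPT-value $f(y)$. By (1), its estimate from $m\ge2$ samples has mean $f(y)-s\rho_m$, where, for $J\sim\mathrm{Bin}(m,\frac12)$,
$$
\rho_m=1-E\,w\Big(\frac{(J-1)_+}{m}\Big)\ge\frac{E|m-2J|}{2m}\ge\frac1{4\sqrt m}.
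$$
The last step uses $E|Y|\ge(EY^2)^{3/2}(EY^4)^{-1/2}\ge\sqrt{m/3}$ for $Y=m-2J$. Thus $\rho_{m_n}\ge2r_n$. For $|y-x_n|\le4\eta_n$, the choice
$$
s_n(y)=\frac{f(y)-Q_n(y)+r_n}{\rho_{m_n}}\in[0,1]
$$
makes the mean of the estimate equal to $Q_n(y)-r_n$. For other $y$, put $s_n(y)=0$.

We combine these choices into one family $X^y$ by induction on $n$. Suppose that $\theta_n$ has finitely many possible values, and that only finitely many points can have been queried earlier. Choose a deterministic $\delta_n\in[\eta_n,2\eta_n]$ so that no possible query at time $n$ is among these earlier points. This excludes only finitely many values of $\delta_n$. At each possible query $y$ of time $n$, define $X^y=f(y)-s_n(y)Z$. Then $\theta_{n+1}$ again has finitely many possible values.

At all points never assigned a return, put $X^y=f(y)$. The resulting family is measurable and uniformly bounded, and its CPT-value is $f$ everywhere.

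**Tracking.** Let $e_n=\theta_n-x_n$, and let $\tau$ be the first $n\ge N$ with $|e_n|>\eta_n$. The estimates lie in $[0,\sup f]$, so $|G_n|\le C_1n^{1/5}$ with $C_1$ independent of $N$. For large $N$, the projection is therefore inactive at all times $n<\tau$.

At those times, both queries lie within $(1+2\sqrt2)\eta_n<4\eta_n$ of $x_n$. Central differences are exact for quadratics, so
$$
E_nG_n=\nabla Q_n(\theta_n)=a_n-e_n .
$$
With $\xi_n=(G_n-E_nG_n)\mathbf 1\{n<\tau\}$, the update for $n<\tau$ becomes
$$
(n+1)e_{n+1}=ne_n+\xi_n .
$$
Hence $\tau=n$ implies $\big|\sum_{k=N}^{n-1}\xi_k\big|>n^{4/5}$. The Azuma–Hoeffding inequality, applied to each coordinate, gives
$$
P(\tau<\infty)\le\sum_{n>N}4\exp\Big(-\frac{n^{1/5}}{16C_1^2}\Big)\le\frac12
$$
for large $N$. On $\{\tau=\infty\}$ we have $\theta_n-x_n\to0$, so $(0,-1)\notin\mathcal K$ is a limit point of the iterates. ∎
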